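# TOLAND–SINGER DUALITY FOR POLYHEDRAL D.C. PROBLEMS AND THE SIMPLE HOMOTOPY TYPE OF LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Toland–Singer dual of a d.c. problem depends on the decomposition of its objective, so dualization can be iterated. We determine where the iteration leads when one of the two convex components is polyhedral. Feasible sets are compact and convex, components are Lipschitz, all data are semialgebraic, and the number of variables may change at each step. Two such problems are joined by a chain of dualities if and only if their filtrations by level sets are simple homotopy equivalent. In that case 146 steps suffice, and 62 suffice for piecewise affine problems on polytopes. In particular, such a problem has a convex iterated dual exactly when its non-empty level sets are contractible.

## §1. Introduction

Let $G$ be a compact convex set in a Euclidean space, and consider the d.c. (difference of convex) problem

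$$(P)\qquad \alpha=\min\varphi(G),\qquad \varphi=f-h, \tag{1.1}$$

with $f$ and $h$ convex. For $f=0$ this is, up to sign, convex supremization. Singer [13] and Toland [16] found that $\alpha$ is also the infimum of $h^*-f^*$. In [14, first paper, theorem 5.2], Singer extended this formula to abstract convexity. He called such duals "unusual", because the primal and the dual are optimized in the same sense.

Thus the dual is again a d.c. problem. Its objective can be decomposed in a new way and dualized once more, and the result need not be (P). The choice of a decomposition is a standing issue in d.c. programming [9], and one reason for passing to a dual is the hope that it is convex or has fewer variables. Which problems, then, can be reached from (P)? The two papers of [14] approach duality through the level sets

$$S_c(\varphi)=\{x\in G\mid \varphi(x)\le c\}\qquad(c\in\mathbb R). \tag{1.2}$$

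We shall show that for polyhedral problems these sets contain the complete answer.

By a *domain* we mean a non-empty compact convex semialgebraic set. *Convex functions on domains are always assumed Lipschitz and semialgebraic.* A *problem* is a difference of two convex functions on a domain. Problems which differ by an affine bijection of domains are identified.

**Definition 1.1.** Problems $\varphi$ on $G$ and $\psi$ on $W$ are *dual* if there is a function

$$L(x,w)=f(x)+k(w)-b(x,w)\qquad(x\in G,\ w\in W), \tag{1.3}$$

with $f,k$ convex and $b$ affine in each variable, such that

$$\varphi(x)=\min_{w\in W}L(x,w),\qquad \psi(w)=\min_{x\in G}L(x,w). \tag{1.4}$$

We denote by $d(\varphi,\varphi')\le\infty$ the least length $n$ of a chain $\varphi=\varphi_0,\dots,\varphi_n=\varphi'$ in which consecutive problems are dual. If it is finite, $\varphi'$ is an *iterated dual* of $\varphi$.

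**Remark 1.1.** This is Toland–Singer duality in Lagrangian form (see [2]). Indeed, after moving affine terms into $f$ and $k$, we have $b=\langle Ax,w\rangle$. Extend $f,k$ by $+\infty$ and put $h=k^*$. Then $\varphi=f-h\circ A$ and $\psi=h^*-f^*\circ A^{T}$. The embeddings $x\mapsto(x,0)$ and $w\mapsto(A^Tw,w)$ reduce this to the classical case in which $A$ is the identity.

**Definition 1.2.** A problem is *piecewise affine* if it is a continuous piecewise affine function on a polytope. It is *of finite type* if either

(A) $G$ is a polytope and $\varphi=f-h$, with $f,h$ convex and $f$ piecewise affine, or

(B) $\varphi$ is the minimum of finitely many convex functions on $G$.

**Remark 1.2.** Class (A) contains convex supremization over polytopes. Class (B) contains $f-h$ whenever $h$ is piecewise affine. So, under our conventions, the polyhedral d.c. programs of [11], [6], in which one component is polyhedral, are of finite type.

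In §2 we show that duality preserves the simple homotopy type of the filtration by level sets. In §3 we construct short chains of dualities. The main device there is proposition 3.1, which simulates by five dualities a Lagrangian whose coupling is not bilinear. In §4 and §5 we prove that the invariant of §2 is complete, with an absolute bound on the length of the chain, first for piecewise affine problems and then for all problems of finite type (theorem 5.1). In §6 we apply this to hidden convexity and to the reduction of dimension.

The closest earlier work known to us is that of Zhang [19, §3.7]. Under suitable hypotheses, he proves that primal and dual level sets are homotopy equivalent and that the critical point data correspond. We know of no earlier converse, and corollary 6.3 shows that homotopy equivalence is not sufficient for one. Our use of nerves is modelled on Dowker's theorem [8] and its simple homotopy version [3]. Lemma 2.2 is a filtered form of a thickening argument of Mazur [10] and Wall [17]. Epigraph reformulations of polyhedral d.c. problems are studied in [6], and Whitehead torsion of filtrations in [1]. Other approaches to hidden convexity are surveyed in [18].

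Throughout, $\Delta_J$ is the simplex of probability vectors on a finite set $J$, and dist refers to the maximum norm. The *nerve* of a family $(C_j)_{j\in J}$ is the collection of non-empty $\sigma\subseteq J$ with $\bigcap_{j\in\sigma}C_j\ne\emptyset$. A piecewise affine map on a domain is the restriction of a continuous piecewise affine map on a polytope.

## §2. Level sets of dual problems in the general case

A homotopy equivalence between compact polyhedra is *simple* if its Whitehead torsion vanishes. Equivalently, it is homotopic to a composite of elementary expansions and collapses [5]. We need three facts.

(T1) Composites and homotopy inverses of simple equivalences are simple. Every homotopy equivalence between polyhedra with simply connected components is simple [5].

(T2) If a map $X_1\cup X_2\to Y_1\cup Y_2$ restricts to simple equivalences between the subpolyhedra $X_1,X_2,X_1\cap X_2$ and $Y_1,Y_2,Y_1\cap Y_2$ respectively, then it is a simple equivalence [5, (23.1)].

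(T3) A continuous surjection between compact polyhedra with contractible point inverses is a simple equivalence (Chapman [4]).

Finitely many compact semialgebraic sets can be triangulated simultaneously, so we treat them as polyhedra. By (T3), the choice of triangulation does not matter.

A *filtration* is a sequence $\mathbf X=(X_1\subseteq\dots\subseteq X_r)$ of compact polyhedra. We write $\mathbf X\simeq_s\mathbf X'$ if some continuous map $X_r\to X'_r$ restricts to a simple equivalence $X_i\to X'_i$ for every $i$. Since the inclusions are cofibrations, such a map has a filtered homotopy inverse. Hence $\simeq_s$ is an equivalence relation. For a list of levels $\mathbf c=(c_1<\dots<c_r)$ we put

$$S_{\mathbf c}(\varphi)=(S_{c_1}(\varphi)\subseteq\dots\subseteq S_{c_r}(\varphi)).$$

**Lemma 2.1.** *Let $C_j\subseteq C'_j$ $(j=1,\dots,n)$ be compact convex semialgebraic sets, possibly empty. If the two families have the same nerve, the inclusion $\bigcup C_j\subseteq\bigcup C'_j$ is a simple equivalence.*

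*Proof.* For $n=1$ use (T1). For $n>1$ apply (T2) to $\bigcup_{j<n}C_j$ and $C_n$. Their intersection is the union of the $n-1$ convex sets $C_j\cap C_n$, so the induction hypothesis applies to it as well. ∎

**Proposition 2.1.** *If $d(\varphi,\varphi')<\infty$, then $S_{\mathbf c}(\varphi)\simeq_sS_{\mathbf c}(\varphi')$ for every $\mathbf c$.*

*Proof.* We may assume that $\varphi$ and $\varphi'$ are dual, through $L$. The sets $Z_i=\{L\le c_i\}$ form a filtration. By (1.4), the two coordinate projections map $Z_i$ onto $S_{c_i}(\varphi)$ and $S_{c_i}(\varphi')$. Their fibres are convex, since $L$ is convex in each variable. Apply (T3). ∎

A *thickening* of a filtration $\mathbf Y$ by rectilinear polyhedra in $\mathbb R^m$ is a sequence of regular neighbourhoods $R_i$ of $Y_i$ in $\mathbb R^m$, with $R_i\subseteq\operatorname{Int}R_{i+1}$. For small $0<\varepsilon_1<\dots<\varepsilon_r$, the sets

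$$R_i=\{x\in\mathbb R^m\mid\operatorname{dist}(x,Y_i)\le\varepsilon_i\} \tag{2.1}$$

form a thickening, because $\operatorname{dist}(\cdot,Y_i)$ is piecewise affine [12, ch. 3].

**Lemma 2.2.** *Let $\mathbf Y\simeq_s\mathbf Y'$ be filtrations by non-empty rectilinear polyhedra in $\mathbb R^n$, and let $(R_i)$, $(R'_i)$ be thickenings of them in $\mathbb R^m$, where $m\ge2n+6$. Then there is a piecewise affine homeomorphism $R_r\to R'_r$ carrying each $R_i$ onto $R'_i$.*

*Proof.* First, any two thickenings of the same filtration are related in this way. Suppose that their terms of index greater than $i$ already coincide. By the uniqueness of regular neighbourhoods [12, 3.24], the $i$-th terms can be matched by a compactly supported piecewise affine homeomorphism of $\operatorname{Int}R_{i+1}$ (of $\mathbb R^m$, if $i=r$) fixing $Y_i$. The lower terms remain a thickening of $Y_1,\dots,Y_{i-1}$, so descending induction applies.

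It therefore suffices to find a common thickening of $\mathbf Y$ and a disjoint translate of $\mathbf Y'$. By simplicial approximation, take the filtered equivalence $Y_r\to Y'_r$ to be simplicial. Let $Z_1\subseteq\dots\subseteq Z_r$ be the simplicial mapping cylinders of its restrictions. Both inclusions $Y_i\subseteq Z_i$ and $Y'_i\subseteq Z_i$ are simple equivalences. Since $\dim Z_r\le n+1$, general position extends the given embedding of $Y_r\cup Y'_r$ to an embedding of $Z_r$ in $\mathbb R^m$. Let $(N_i)$ be a thickening of $(Z_i)$.

Take a regular neighbourhood $R\subseteq\operatorname{Int}N_i$ of $Y_i$, put $E=N_i\setminus\operatorname{Int}R$, and work on each component separately. As $Y_i$ and $Z_i$ have codimension at least three, the inclusions of $\partial R$, $\partial N_i$ and $E$ in $N_i$ induce isomorphisms of fundamental groups. By excision in the universal cover, $\partial R\subseteq E$ is a simple equivalence. By Poincaré duality, $\partial N_i\subseteq E$ is a homotopy equivalence too.

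The $s$-cobordism theorem says that such a cobordism of dimension at least six is a product [12, 6.19]. Hence $N_i$ collapses to $Y_i$, and so is a regular neighbourhood of $Y_i$ [12, 3.30]. The same argument applies to $Y'_i$. ∎

## §3. Short chains of dual problems

A *presentation* of a function $\varphi$ on a domain $G$ is a finite family $(f_j)_{j\in J}$ of convex functions with $\varphi=\min_jf_j$. Its *value function* is the concave function

$$\lambda(z)=\min_{x\in G}\sum_{j}z_jf_j(x)\qquad(z\in\Delta_J). \tag{3.1}$$

For a function $h$ on $G$ we write $h^*(w)=\max_{x\in G}(\langle x,w\rangle-h(x))$.

**Lemma 3.1.** a) *Let $h$ be convex on $G$, and let $W$ be a cube containing the Euclidean ball about $0$ of radius $\operatorname{Lip}h$. Then*

$$h(x)=\max_{w\in W}(\langle x,w\rangle-h^*(w))\qquad(x\in G).$$

b) *A Lipschitz function $e$ on $G$ which is convex on each of finitely many domains $G_\sigma\subseteq G$ covering $G$ has a presentation.*

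*Proof.* a) The function $h$ extends to a convex function on the whole space with the same Lipschitz constant. Any subgradient of the extension at $x$ lies in $W$ and attains the maximum.

b) For large $\Lambda$, the convex function $e_\sigma(x)=\min_{x'\in G_\sigma}(e(x')+\Lambda\|x-x'\|_\infty)$ is at least $e$ on $G$ and equals $e$ on $G_\sigma$. ∎

The function $\sum z_jf_j(x)$ is in general not of the form (1.3). The next result shows that it may nevertheless be used as a Lagrangian.

**Proposition 3.1.** *If $\lambda$ is the value function of a presentation of $\varphi$, then $d(\varphi,\lambda)\le5$.*

*Proof.* Write $\mathbf f=(f_j)$, choose $C$ larger than all values of the $f_j$, and consider the domain

$$Z=\{(x,u)\in G\times\mathbb R^J\mid f_j(x)\le u_j\le C\ \ (j\in J)\}. \tag{3.2}$$

The function

$$H(u)=\sum_ju_j-\min_ju_j=\max_j\sum_{i\ne j}u_i$$

is convex and non-decreasing in each coordinate. Hence $h=H\circ\mathbf f$ is convex, and $\varphi=\sum f_j-h$. Take $W$ as in lemma 3.1 a), and put $\ell_w(x)=\langle x,w\rangle-h^*(w)$. Each of the following five functions has the form (1.3).

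| | Function | Primal domain | Dual domain | Minimum over the dual domain |
|---|---|---|---|---|
| $L_1$ | $\sum f_j(x)-\ell_w(x)$ | $G$ | $W$ | $\varphi(x)$ |
| $L_2$ | $\sum u_j-\ell_w(x)$ | $Z$ | $W$ | $\sum u_j-h(x)$ |
| $L_3$ | $H(u)+\langle z,u\rangle-\ell_w(x)$ | $Z$ | $W\times\Delta_J$ | $\sum u_j-h(x)$ |
| $L_4$ | $h(x)+\langle z,u\rangle-\ell_w(x)$ | $Z$ | $W\times\Delta_J$ | $\min u_j$ |
| $L_5$ | $\langle z,u\rangle$ | $Z$ | $\Delta_J$ | $\min u_j$ |

The functions $L_2,\dots,L_5$ are non-decreasing in $u$. Their minima over $Z$ may therefore be computed on the set where $u=\mathbf f(x)$. On that set $L_2=L_1$ and $L_3=L_4$. Consequently $L_1,L_2$ give the same dual problem, $L_3,L_4$ give the same dual problem, and $L_5$ gives $\lambda$. Together with the last column, this is a chain of length five. ∎

**Proposition 3.2.** *Let $(F_j)$ be a presentation of $\Phi$ on $G\times G'$, let $\gamma:G\to G'$ be piecewise affine, and put $e_j(x)=F_j(x,\gamma(x))$. Assume that for every $(x,x')$ there is an index $j$ with*

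$$e_j(x)\le F_j(x,x')=\Phi(x,x'). \tag{3.3}$$

*Then $d(\Phi,\min_je_j)\le10$.*

*Proof.* By lemma 3.1 b), each $e_j$ has a presentation $(e_{j\sigma})_\sigma$. Together these functions present $\min_je_j$. By (3.3), the convex functions

$$F_{j\sigma}(x,x')=\max\{F_j(x,x'),e_{j\sigma}(x)\}$$

present $\Phi$. We have $F_{j\sigma}(x,x')\ge e_{j\sigma}(x)$, with equality for all $j,\sigma$ at once when $x'=\gamma(x)$. So the two presentations have the same value function. Apply proposition 3.1 twice. ∎

**Proposition 3.3.** *Let $f_j$ and $f'_j$ $(j\in J)$ be convex on $G$ and $G'$, and let $T\in\mathbb R$. Assume that there are piecewise affine maps $\gamma:G\to G'$ and $\gamma':G'\to G$ such that, for all $j,x,x'$,*

$$f_j(x)<T\ \Rightarrow\ f'_j(\gamma(x))\le f_j(x),\qquad f'_j(x')<T\ \Rightarrow\ f_j(\gamma'(x'))\le f'_j(x'). \tag{3.4}$$

*Then $\varphi=\min\{T,\min_jf_j\}$ and $\varphi'=\min\{T,\min_jf'_j\}$ satisfy $d(\varphi,\varphi')\le20$.*

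*Proof.* On $G\times G'$ put $F_j(x,x')=\max\{f_j(x),f'_j(x')\}$. Adjoin the constant $F_0=T$, and let $\Phi$ be the minimum of these functions. In the notation of proposition 3.2, we have $e_0=T$, $e_j\ge f_j$, and $e_j(x)=f_j(x)$ whenever $f_j(x)<T$. Thus $\min e_j=\varphi$.

Condition (3.3) holds with $j=0$ where $\Phi=T$, and with any minimizing $j$ where $\Phi<T$. Hence $d(\Phi,\varphi)\le10$. Symmetrically, $d(\Phi,\varphi')\le10$. ∎

**Corollary 3.1.** *Let $g_j\ge0$ and $g'_j\ge0$ $(j\in J)$ be convex piecewise affine functions on polytopes $G$ and $G'$, whose zero sets $C_j$ and $C'_j$ have the same nerve. Let $t_j,T\in\mathbb R$. Then, for all large $M$,*

$$d\Big(\min\{T,\min_j(t_j+Mg_j)\},\ \min\{T,\min_j(t_j+Mg'_j)\}\Big)\le20. \tag{3.5}$$

*Proof.* By compactness, for some $\delta>0$ the sets $U_j=\{g_j\le\delta\}$ have the same nerve as the $C_j$. Triangulate $G$ so that the $U_j$ are subcomplexes. For each vertex $v$ choose $\gamma(v)\in G'$ lying in every $C'_j$ for which $v\in U_j$, and extend $\gamma$ affinely over the simplices. Since $C'_j$ is convex, $\gamma(U_j)\subseteq C'_j$.

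Let $M\delta\ge T-t_j$ for all $j$. Then $t_j+Mg_j(x)<T$ implies $x\in U_j$, and so $g'_j(\gamma(x))=0$. This is the first half of (3.4). The map $\gamma'$ is constructed in the same way. ∎

**Remark 3.1.** Call a chain *piecewise affine* if all its domains are polytopes and all its functions $f,k$ are piecewise affine. For piecewise affine data, the chains of this section are piecewise affine.

## §4. The case of piecewise affine problems

One duality brings any piecewise affine problem to the form occurring in (3.5).

**Lemma 4.1.** *Let $\varphi$ be a piecewise affine problem on $G$. There are a finite set $V\subseteq G$ containing a minimizer of $\varphi$, a cube $W$, and convex piecewise affine functions $g_v\ge0$ on $W$ $(v\in V)$, whose zero sets $C_v$ are non-empty and cover $W$, such that*

$$\psi_M=\min_{v\in V}\,(\varphi(v)+Mg_v) \tag{4.1}$$

*is dual to $\varphi$ for all large $M$.*

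*Proof.* Work in the affine hull of $G$. Choose hyperplanes $\{a_l=0\}$ cutting $G$ into cells on which $\varphi$ is affine, and let $V$ be the set of vertices of these cells. Put $h=\sum_l|a_l|$. For large $M$, the function $\varphi+Mh$ bends convexly across every interior wall, so it is convex. Take $W$ as in lemma 3.1 a), and put

$$g_v(w)=h(v)+h^*(w)-\langle v,w\rangle,\qquad L(x,w)=\varphi(x)+M\big(h(x)+h^*(w)-\langle x,w\rangle\big).$$

By that lemma, $\min_wL=\varphi$ and $C_v\ne\emptyset$. Since $L(\cdot,w)$ is affine on cells, $\min_xL=\psi_M$. Finally, the maximum defining $h^*(w)$ is attained on $V$, so the $C_v$ cover $W$. ∎

**Theorem 4.1.** *Let $\varphi,\varphi'$ be piecewise affine problems with $S_{\mathbf c}(\varphi)\simeq_sS_{\mathbf c}(\varphi')$ for every $\mathbf c$. Then they are joined by a piecewise affine chain of length at most $62$.*

*Proof.* Apply lemma 4.1 to both problems, marking the objects for $\varphi'$ by primes. Let $c_1<\dots<c_r=T$ be all the numbers $\varphi(v)$ $(v\in V)$ and $\varphi'(v')$ $(v'\in V')$. The hypothesis gives $\min\varphi=\min\varphi'=c_1$. Put

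$$Y_i=\bigcup_{\varphi(v)\le c_i}C_v,$$

and define $Y'_i$ likewise. The set $S_{c_i}(\psi_M)$ is the union, over the same $v$, of the convex sets $\{g_v\le(c_i-\varphi(v))/M\}$. For large $M$ these have the same nerve as the corresponding $C_v$. Lemma 2.1 and proposition 2.1 now give

$$\mathbf Y\simeq_sS_{\mathbf c}(\psi_M)\simeq_sS_{\mathbf c}(\varphi)\simeq_sS_{\mathbf c}(\varphi')\simeq_sS_{\mathbf c}(\psi'_M)\simeq_s\mathbf Y'.$$

Place $W$ and $W'$ in $\mathbb R^m$, with $m$ as in lemma 2.2, and let $B=[-1,1]^m$. Take thickenings $(R_i)$ and $(R'_i)$ of the form (2.1). Choose $\varepsilon_r$ so small that $(C_v+\varepsilon_rB)$ has the same nerve as $(C_v)$, and likewise with primes. None of these sets depends on $M$. On a cube containing $R_r\cup R'_r$ put

$$\theta_M=\min\{T,\ \min_i\,(c_i+M\operatorname{dist}(\cdot,R_i))\}, \tag{4.2}$$

and define $\theta'_M$ likewise. We apply corollary 3.1 to two different convex covers of the sets $R_i$.

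First use the indices $j=(v,i)$ with $\varphi(v)\le c_i$, the numbers $t_j=c_i$, and the functions $g_v$ and $\operatorname{dist}(\cdot,C_v+\varepsilon_iB)$. The nerves agree by the choice of $\varepsilon_r$. The first problem in (3.5) is $\min\{T,\psi_M\}$, which equals $\psi_M$ because the $C_v$ cover $W$. The second is $\theta_M$. Hence $d(\psi_M,\theta_M)\le20$ for large $M$. Similarly, $d(\psi'_M,\theta'_M)\le20$.

Next let $\eta:R_r\to R'_r$ be the homeomorphism of lemma 2.2. Triangulate $R_r$ so that the $R_i$ are subcomplexes and $\eta$ is affine on simplices. Use the indices $j=(\sigma,i)$ with $\sigma$ a simplex of $R_i$, the numbers $t_j=c_i$, and the functions $\operatorname{dist}(\cdot,\sigma)$ and $\operatorname{dist}(\cdot,\eta(\sigma))$. The nerves agree since $\eta$ is a bijection. The problems in (3.5) are now $\theta_M$ and $\theta'_M$.

For large $M$ we thus obtain a chain through $\varphi,\psi_M,\theta_M,\theta'_M,\psi'_M,\varphi'$ of length at most $1+20+20+20+1=62$. It is piecewise affine by remark 3.1. ∎

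## §5. Problems of finite type

A triangulation $K$ of a polytope $G$ is *regular* if there is a convex piecewise affine function $h_0$ on $G$ whose maximal domains of affinity are the maximal simplices of $K$. The subdivision defined by any convex piecewise affine function can be refined to a regular triangulation [7, ch. 2]. A stellar subdivision of a regular triangulation is regular, as one sees by lowering $h_0$ slightly at the new vertex.

**Lemma 5.1.** *Let $\varphi$ be continuous on a polytope. Every regular triangulation has a regular subdivision on each simplex of which, of any dimension, $\varphi$ attains its maximum at a vertex.*

*Proof.* Call a simplex *bad* if it lacks this property. Let $\mu$ be the maximum of $\varphi$ on the union of the bad simplices. It is attained at a point $y$ in the relative interior of a face $\sigma$ of a bad simplex. All vertices of $\sigma$ have value less than $\mu$, so $\sigma$ is bad. Make the stellar subdivision at $y$, which removes $\sigma$.

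Each new simplex $\rho$ has $y$ as a vertex. It lies in an old simplex $\tau\supseteq\sigma$ whose vertices outside $\sigma$ are all vertices of $\rho$. If $\tau$ was bad, the maximum on $\tau$ is attained at $y$. Otherwise it is attained at a vertex of $\tau$, which is outside $\sigma$ because this maximum is at least $\mu$. In both cases $\rho$ is not bad. So the number of bad simplices has decreased, and we repeat the step until none remain. ∎

**Proposition 5.1.** *For every problem $\varphi$ of finite type there is a piecewise affine problem $\varphi_0$ with $d(\varphi,\varphi_0)\le42$.*

*Proof.* By proposition 3.1, a problem of class (B) is within distance $5$ of a concave function on a simplex, which is of class (A). It therefore suffices to prove the bound $37$ for a non-constant $\varphi=f-h$ of class (A).

1) Choose a regular triangulation $K$ as in lemma 5.1, with $f$ affine on its simplices. Let $V$ be its vertex set and $h_0$ a function witnessing regularity. Put $t_v=\varphi(v)$, and let $c_1<\dots<c_r=T$ be the numbers $t_v$. Then $T=\max\varphi$. Also $c_1=\min\varphi$, since $\varphi$ is concave on simplices.

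For large $M$ the functions $h_0-\varphi/M$ are convex, with bounded Lipschitz constants. Take one cube $W$ serving for all of them in lemma 3.1 a), and put

$$g_v(w)=h_0(v)+h_0^*(w)-\langle v,w\rangle\ge0\qquad(w\in W).$$

For each $w$, the vertices $v$ with $g_v(w)=0$ span a simplex of $K$. Hence there is $\delta>0$ such that, with $U_v=\{g_v\le\delta\}$, the set $\{v\mid w\in U_v\}$ spans a simplex of $K$ for every $w\in W$. Fix a large $M$ with $M\delta\ge T-c_1$, and put

$$k=M(h_0-\varphi/M)^*,\qquad L(x,w)=Mh_0(x)+k(w)-M\langle x,w\rangle .$$

Then $\min_wL=\varphi$. The dual problem is $\psi=\min_v\psi_v$, where $\psi_v=L(v,\cdot)$. Since $\psi_v-Mg_v=k-Mh_0^*$ takes its values in $[c_1,T]$, we have

$$\psi_v\ge t_v,\qquad \psi_v\ge c_1+Mg_v,\qquad \psi\le T. \tag{5.1}$$

On a simplex $\rho$ of $K$, the function $L$ is affine in $x$ and convex in $w$. The minimax theorem and the choice of $K$ give

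$$\min_{w\in W}\max_{v\in V\cap\rho}\psi_v(w)=\max_{x\in\rho}\varphi(x)=\max_{v\in V\cap\rho}t_v. \tag{5.2}$$

2) Choose $C$ larger than all values of the $\psi_v$, and put

$$Z=\{(w,u)\in W\times\mathbb R^V\mid\psi_v(w)\le u_v\le C\},\qquad \chi(w,u)=\min\{T,\min_vu_v\}.$$

The presentations $(T,\psi_v)$ of $\psi$ and $(T,u_v)$ of $\chi$ have the same value function. The second consists of affine functions, so this value function is dual to $\chi$. By proposition 3.1, $d(\psi,\chi)\le6$.

3) We now make the level a variable $\tau\in I=[c_1,T]$. Put

$$q_v(\tau)=\tau+\kappa\max\{t_v-\tau,0\},$$

where $\kappa\ge1$ is so large that $q_v(c_i)\ge C$ whenever $c_i<t_v$. On $Z\times I$ let

$$F_v=\max\{u_v,q_v(\tau)\},\qquad F_0=T,\qquad \Phi=\min\{T,\min_vF_v\}.$$

By (5.1), $\chi$ maps $Z$ into $I$. We apply proposition 3.2 with $\gamma=\chi$. Here $e_0=T$ and $e_v=\max\{u_v,q_v(\chi)\}$. If $u_v=\chi$, then $t_v\le\chi$ and so $e_v=\chi$. It follows that the minimum of $e_0$ and the $e_v$ is $\chi$.

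It remains to check (3.3). Where $\Phi=T$, take the index $0$. Where $\Phi<T$, we have $\chi=\min u_v$, and there are two cases.

- If $\tau\ge\chi$, take $v$ with $u_v=\chi$. Then $F_v=\tau=\Phi$ and $e_v=\chi\le\tau$.
- If $\tau<\chi$, take any $v$ with $F_v=\Phi$. The function $q_v$ is non-increasing up to $t_v$ and is the identity afterwards. Hence $q_v(\chi)\le\max\{\chi,q_v(\tau)\}\le F_v$, and so $e_v\le F_v$.

Thus $d(\chi,\Phi)\le10$.

4) On the polytope $W\times I$ consider the piecewise affine functions

$$F'_v(w,\tau)=\max\{c_1+Mg_v(w),\,q_v(\tau)\},\qquad \varphi_0=\min\{T,\min_vF'_v\}.$$

We verify (3.4) for $(F_v)$ and $(F'_v)$. By (5.1), the projection $\gamma(w,u,\tau)=(w,\tau)$ satisfies $F'_v\circ\gamma\le F_v$.

To define $\gamma'$, triangulate $W$ so that the $U_v$ are subcomplexes. Then triangulate the prisms $\sigma\times[c_i,c_{i+1}]$ compatibly, without new vertices. Given a vertex $(w,c_i)$, formula (5.2) provides $w'\in W$ with $\psi_v(w')\le c_i$ for all $v$ such that $w\in U_v$ and $t_v\le c_i$. (If there is no such $v$, take any $w'$.) Put

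$$\gamma'(w,c_i)=\big(w',(\psi_v(w'))_{v\in V},c_i\big)\in Z\times I,$$

and extend affinely over the simplices. This map preserves $\tau$.

At every vertex of $U_v\times I$, the $u_v$-coordinate of $\gamma'$ is at most $q_v(\tau)$. This holds by the choice of $w'$ if $t_v\le c_i$, and by the choice of $\kappa$ otherwise. Since $q_v$ is affine on each $[c_i,c_{i+1}]$, the inequality holds on all of $U_v\times I$. Now $F'_v(w,\tau)<T$ implies $w\in U_v$, and therefore

$$F_v(\gamma'(w,\tau))=q_v(\tau)\le F'_v(w,\tau).$$

Proposition 3.3 gives $d(\Phi,\varphi_0)\le20$. Altogether, $d(\varphi,\varphi_0)\le1+6+10+20=37$. ∎

We arrive at the main result.

**Theorem 5.1.** *For problems $\varphi,\varphi'$ of finite type, on domains of arbitrary dimensions, the following conditions are equivalent.*

1°. *$\varphi'$ is an iterated dual of $\varphi$.*

2°. *$d(\varphi,\varphi')\le146$.*

3°. *$S_{\mathbf c}(\varphi)\simeq_sS_{\mathbf c}(\varphi')$ for every finite list of levels $\mathbf c$.*

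*If both problems are piecewise affine, these conditions are also equivalent to*

4°. *$\varphi$ and $\varphi'$ are joined by a piecewise affine chain of length at most $62$.*

*Proof.* Each of 2° and 4° implies 1°, and 1° implies 3° by proposition 2.1. For piecewise affine problems, 3° implies 4° by theorem 4.1.

Assume 3°, and choose $\varphi_0,\varphi'_0$ by proposition 5.1. By proposition 2.1 they also satisfy 3°. Theorem 4.1 then gives $d(\varphi,\varphi')\le42+62+42=146$. ∎

**Remark 5.1.** Condition 3° involves only finitely many levels. Let $\varphi=\min_{j\in J}f_j$ be of class (B). Let its *critical list* $c_1<\dots<c_r$ consist of the numbers $\min_x\max_{j\in\sigma}f_j(x)$, for $\emptyset\ne\sigma\subseteq J$, and put $c_{r+1}=\infty$. Then $S_c(\varphi)=\emptyset$ for $c<c_1$. By lemma 2.1, the inclusion $S_{c_i}(\varphi)\subseteq S_c(\varphi)$ is simple for $c_i\le c<c_{i+1}$. So the filtration at the critical list determines all the others up to $\simeq_s$. Its last term is star-shaped, hence contractible.

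## §6. Applications to hidden convexity and reduction of dimension

**Corollary 6.1.** *For a problem $\varphi$ of finite type, the following conditions are equivalent.*

1°. *Some iterated dual of $\varphi$ is convex.*

2°. *At most $146$ dualities lead from $\varphi$ to a linear program.*

3°. *Every non-empty level set of $\varphi$ is contractible.*

*Proof.* Clearly 2° implies 1°, and 1° implies 3° by proposition 2.1. Assume 3°, and let $\varphi'$ be the constant $\min\varphi$ on a one-point domain. By (T1), constant maps verify condition 3° of theorem 5.1. ∎

For the supremization of a convex function $h$ over a polytope $G$, the criterion is that the non-empty sets $\{x\in G\mid h(x)\ge c\}$ be contractible.

**Corollary 6.2.** *Let $\varphi$ be of class* (B), *with critical list $\mathbf c$. Let $s$ be the least value of $\dim X_r$ over the filtrations $\mathbf X\simeq_sS_{\mathbf c}(\varphi)$, and let $n$ be the least dimension of the domain of an iterated dual of $\varphi$. Then*

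$$s\le n\le2s+1.$$

*Moreover, $n\le1$ if and only if all components of all level sets of $\varphi$ are contractible.*

*Proof.* Proposition 2.1 gives $s\le n$ and the necessity of the last condition.

Let $\mathbf X\simeq_sS_{\mathbf c}(\varphi)$ be a rectilinear filtration in a cube $D$. Define $\theta_M$ on $D$ by (4.2), with $X_i$ in place of $R_i$ and $T=c_r$. For large $M$, apply lemma 2.1 to the simplices of $X_1,\dots,X_i$ and their neighbourhoods. It shows that $X_i\subseteq S_c(\theta_M)$ is simple for $c_i\le c<c_{i+1}$ and $i<r$. For $i=r$ the same holds because $X_r$ and $D$ are contractible. By remark 5.1 and theorem 5.1, $\theta_M$ is an iterated dual of $\varphi$. Since an $s$-dimensional polyhedron embeds in $\mathbb R^{2s+1}$, we get $n\le2s+1$.

Suppose finally that all components are contractible. Choose nested unions $X_i\subseteq\mathbb R$ of disjoint closed intervals, one for each component of $S_{c_i}(\varphi)$, with the same pattern of inclusions. Successive extension gives a filtered map sending each component into its interval. It is simple on each term by (T1), so $D$ can be taken to be an interval. ∎

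**Corollary 6.3.** *Within the class of concave piecewise affine functions with integer coefficients on simplices:*

a) *there are two problems whose level set filtrations are homotopy equivalent for every $\mathbf c$, but which are joined by no chain of dualities;*

b) *no algorithm decides whether a given problem has a convex iterated dual.*

*Proof.* For a finite simplicial complex $K$ with vertex set $V$, put

$$\varphi_K(x)=\min\Big\{1,\ |V|\min_{\sigma\in K}\sum_{v\notin\sigma}x_v\Big\}\qquad(x\in\Delta_V).$$

For $0\le c<1$, the set $S_c(\varphi_K)$ is the union of the convex sets $\{\sum_{v\notin\sigma}x_v\le c/|V|\}$. If some simplices have no common vertex, a common point of the corresponding sets would have all its coordinates below $1/|V|$, which is impossible. By lemma 2.1, the inclusion $|K|\subseteq S_c(\varphi_K)$ is therefore simple. The remaining level sets are $\emptyset$ and $\Delta_V$.

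a) Let $K,K'$ triangulate the lens spaces $L(7,1)$ and $L(7,2)$. These are homotopy equivalent, but admit no simple homotopy equivalence [5, ch. V]. A homotopy equivalence between them extends over the ambient simplices, so the filtrations are homotopy equivalent. Proposition 2.1 excludes a chain.

b) By corollary 6.1, $\varphi_K$ has a convex iterated dual exactly when $K$ is contractible. Contractibility of finite simplicial complexes is undecidable, by a theorem going back to Novikov (see [15, appendix]). ∎

**Remark 6.1.** a) Theorem 5.1 bounds the number of steps, but not their size. The existence of a piecewise affine chain with prescribed dimensions and numbers of affine pieces is decidable, by Tarski's theorem. Hence corollary 6.3 b) shows that no computable bound on these sizes exists.

b) We have not tried to minimize the constants 62 and 146. Proposition 2.1 holds for all problems in our sense, but we do not know whether its converse holds without the assumption of finite type.
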